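# A short proof of global convergence for the limited memory adaptive trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the gradients generated by the limited memory adaptive trust-region method of Ahookhosh, Amini, Kimiaei and Peyghami tend to zero. We assume that the objective is continuously differentiable and bounded below, that the steps give Cauchy decrease, and that the BFGS matrices, updated at every iteration, are well defined and bounded. The secant equation makes a combination of the squared gradient norm and the function value monotone, so neither a Lipschitz constant nor a bounded level set is needed. For arbitrary bounded model matrices, the conclusion holds if the gradient is uniformly continuous on the level set, and it can fail otherwise.

**Keywords:** Unconstrained optimization, trust-region method, adaptive radius, secant equation, global convergence.

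**MSC(2010):** Primary: 90C30; Secondary: 65K05, 90C53.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g=\nabla f$. For iterates $x_k$ we write $f_k=f(x_k)$ and $g_k=g(x_k)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.

**Motivation & history.** Adaptive trust-region methods compute the first trial radius of each iteration from the current gradient and model. Ahookhosh, Amini, Kimiaei and Peyghami [1] combined a modification of the radius of Shi and Guo [10] with the compact limited memory BFGS matrices of Byrd, Nocedal and Schnabel [4]. Their main result [1, Theorem 3.5] states that $\|g_k\|\to0$ if $f$ is twice continuously differentiable and bounded below and the matrices are bounded.

The proof in [1] rests on three lemmas: a Taylor estimate, finiteness of the inner loop, and a model decrease along an auxiliary direction. It leaves two points open. First, the Taylor estimate relies on a bounded level set, which the theorem does not assume. Second, the proof finds that the number of rejected trials per iteration tends to infinity, and takes this to contradict the finiteness of each inner loop. These two statements are compatible.

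The general theory offers two routes to such a result. The classical one first proves $\liminf\|g_k\|=0$. It then uses Lipschitz or uniform continuity of $g$ to rule out repeated passages of $\|g_k\|$ between two levels; see [5, Theorem 6.4.6], [8, Theorem 4.6], and the recent framework of Rieussec and Bastin [9]. Kanzow and Steck [7, Theorems 3.4 and 3.5] follow this route for regularized limited memory methods. The second route, presented concisely by Curtis, Lubberts and Robinson [6], applies to radii proportional to $\|g_k\|$. It bounds the model error, deduces a lower bound on the radius, and sums a decrease of order $\|g_k\|^2$. It gives complexity bounds as well, but needs a uniform quadratic bound on the model error. Thus both routes require a uniformity that is absent from the statement in [1].

**Content.** We prove the theorem of [1] under its stated assumptions, and with only one derivative of $f$. The main observation is that the secant equation makes

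$$\|g_k\|^2-Cf_k$$

nondecreasing for a suitable constant $C$. Hence $\|g_k\|$ has a limit, and one elementary inequality about rejected steps shows that the limit is zero. The proof needs no second-order expansion, no a priori lower bound on the accepted radii, and no analysis of passages between levels.

Several ingredients are borrowed. Inspecting the last rejected trial is standard for the Armijo rule [2, Proposition 1.2.1]. It is also classical that gradients bounded away from zero force the iterates to converge; see, for example, the proof of [7, Theorem 3.4]. Control of the increments of the squared gradient norm is used for stochastic gradient methods in [3, Corollary 4.12]. Our monotonicity inequality can be viewed as a one-step form of the estimate in the proof of [8, Theorem 4.6]. What we add is its derivation from the secant equation in place of a Lipschitz condition, and the short proof that results.

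Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4, which the proof does not use, shows that the secant equation cannot simply be dropped. Section 5 concludes.

## 2. The algorithm: structure and the secant equation

At $x_k$, the reduction that the quadratic model predicts for a step $d$ is

$$P_k(d)=-g_k^Td-\tfrac12d^TB_kd .$$

Fix $c\in(0,1)$, $c_1>1$, $\tau\in(0,1]$, $\mu_1\in(0,1)$ and $\mu_2\in[\mu_1,1]$. Let $q_k\neq0$ be any vector satisfying the angle condition

$$-g_k^Tq_k\ge\tau\|g_k\|\,\|q_k\|. \tag{2.1}$$

The first trial radius is $r_0=\|g_0\|$ and, for $k\ge1$,

$$r_k=\theta_k\,\frac{-g_k^Tq_k}{q_k^TB_kq_k}\,\|q_k\|. \tag{2.2}$$

Here $\theta_k=c_1$ if the preceding step achieved at least the fraction $\mu_2$ of its predicted reduction, and $\theta_k=1$ otherwise.

**Algorithm 1** (LMATR [1], without a tolerance or an iteration limit). Given $x_0$ and a symmetric matrix $B_0$, repeat the following for $k=0,1,\dots$

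1. If $g_k=0$, stop.
2. For $\Delta=r_k,\,cr_k,\,c^2r_k,\dots$, compute a trial step $d$ that approximately maximizes $P_k$ subject to $\|d\|\le\Delta$. Reject $\Delta$ if $f_k-f(x_k+d)<\mu_1P_k(d)$. Let $\Delta_k$ be the first radius not rejected, and let $d_k$ be its step.
3. Set $x_{k+1}=x_k+d_k$ and $y_k=g_{k+1}-g_k$, and form $B_{k+1}$ by (2.3) below.

Step 2 is the inner loop. To define the matrices, fix a memory length $m_1\geq1$. For $k\ge1$ put $m=\min\{k,m_1\}$, $S=[d_{k-m},\dots,d_{k-1}]$ and $Y=[y_{k-m},\dots,y_{k-1}]$. Let $D$ and $L$ be the diagonal and strictly lower triangular parts of $S^TY$. For a scalar $\sigma_k>0$,

$$B_k=\sigma_kI-WN^{-1}W^T,\qquad W=[\,Y\ \ \sigma_kS\,],\qquad N=\begin{bmatrix}-D&L^T\\ L&\sigma_kS^TS\end{bmatrix}. \tag{2.3}$$

As in [1], the method presupposes the curvature condition $d_k^Ty_k>0$, under which (2.3) is well defined and positive definite [4].

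Like all BFGS matrices, these satisfy the secant equation

$$B_{k+1}d_k=g_{k+1}-g_k. \tag{2.4}$$

To check this, let $e$ be the last coordinate vector of $\mathbb R^m$ and put $v=\binom{-e}{e}$. Since $Le=0$ and $(D+L^T)e=Y^TSe$, we have $Nv=W^Td_{k-1}$. Therefore $B_kd_{k-1}=\sigma_kd_{k-1}-Wv=y_{k-1}$.

## 3. Convergence analysis

We keep the standing requirement of [1] that, for some fixed $\beta\in(0,1)$, every trial step $d$ with radius $\Delta$ satisfies the Cauchy decrease condition

$$P_k(d)\ge\beta\|g_k\|\min\left\{\Delta,\frac{\|g_k\|}{\|B_k\|}\right\}. \tag{3.1}$$

In particular, accepted steps decrease $f$. The other assumptions are those of [1], with $C^2$ weakened to $C^1$.

**(H1)** The function $f$ is continuously differentiable, and it is bounded below on $\mathcal L=\{x: f(x)\le f(x_0)\}$.

**(H2)** There is a constant $M$, which we take to be at least $1$, such that $\|B_k\|\le M$ for all $k$.

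By (2.1), (2.2) and (H2), the first trial radius of every iteration satisfies

$$r_k\ge\tau\|g_k\|/M. \tag{3.2}$$

The following lemma says that a small radius is rejected only if the gradient changes appreciably within it.

**Lemma 3.1.** *Suppose that (H1) and (H2) hold, and put $a=(1-\mu_1)\beta$. If a radius $\Delta$ is rejected at iteration $k$, then there is $z\in\mathcal L$ with $\|z-x_k\|\le\Delta$ and*

$$a\|g_k\|\le\|g(z)-g_k\|+M\Delta. \tag{3.3}$$

*In particular, every inner loop is finite.*

*Proof.* If $M\Delta\ge\|g_k\|$, take $z=x_k$. Otherwise, the rejected step $d$ has $P:=P_k(d)\ge\beta\|g_k\|\Delta$ by (3.1). Rejection means that $\varphi(t)=f(x_k+td)+\mu_1tP$ satisfies $\varphi(1)>\varphi(0)$. So $\varphi$ attains its minimum over $[0,1]$ at some $t<1$, where $\varphi(t)\le\varphi(0)$ and $\varphi'(t)\ge0$. Thus $z=x_k+td$ lies in $\mathcal L$ and $g(z)^Td\ge-\mu_1P$. Hence

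$$a\|g_k\|\Delta\le(1-\mu_1)P\le P+g(z)^Td=(g(z)-g_k)^Td-\tfrac12d^TB_kd\le\big(\|g(z)-g_k\|+M\Delta\big)\Delta,$$

which is (3.3). For fixed $k$, the right side of (3.3) tends to zero with $\Delta$, while the left side is positive. So only finitely many radii are rejected. $\square$

We can now prove the main theorem.

**Theorem 3.2.** *Suppose that (H1) and (H2) hold, that $q_k$ satisfies (2.1), and that the trial steps satisfy (3.1). Then Algorithm 1 either stops at a stationary point of (1.1) or produces an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Assume that the algorithm does not stop, and put $t_k=\min\{M\Delta_k,\|g_k\|\}$. By (2.4) and (H2), $\|g_{k+1}-g_k\|\le M\Delta_k$, so $\|g_{k+1}\|\ge\|g_k\|-t_k\ge0$. Squaring this, and then using (3.1) and the acceptance test, we get

$$\|g_k\|^2-\|g_{k+1}\|^2\ \le\ 2t_k\|g_k\|\ \le\ C(f_k-f_{k+1}),\qquad C=\frac{2M}{\mu_1\beta}. \tag{3.4}$$

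Thus $\|g_k\|^2-Cf_k$ is nondecreasing. Since $f_k$ converges by (H1), $\|g_k\|$ has a limit in $[0,\infty]$.

Suppose that this limit is not zero, so that $\|g_k\|\ge\epsilon>0$ for large $k$. The second inequality in (3.4) gives $\sum t_k<\infty$. Hence $t_k=M\Delta_k$ for large $k$, so $\sum\Delta_k<\infty$ and $x_k$ converges to some $x^*$. For large $k$ we have $\Delta_k<\tau\epsilon/M\le r_k$ by (3.2), so the radius $\Delta_k/c$ was rejected. Lemma 3.1 now gives points $z_k\to x^*$ with

$$a\epsilon\le\|g(z_k)-g(x_k)\|+M\Delta_k/c .$$

The right side tends to zero because $g$ is continuous at $x^*$. This is a contradiction. $\square$

**Remark 3.3.** Step 2 restarts from $r_k$ at each iteration, as prescribed by [1, (2.9)]. The pseudocode in [1] does not reset the exponent of $c$ between iterations, and the proof covers that reading too. Indeed, $\Delta_k\to0$ and $r_k\ge\tau\epsilon/M$ force the exponent to increase infinitely often. So $\Delta_k/c$ is rejected for infinitely many $k$, which suffices for the last display.

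An implementation may skip or damp some updates, and then (2.4) can fail. Lemma 3.1 handles such variants directly, under a condition weaker than the bounded level set of [1, Remark 3.1].

**Corollary 3.4.** *In Algorithm 1, allow arbitrary symmetric matrices $B_k$ and arbitrary first radii satisfying (3.2). Suppose that (H1), (H2) and (3.1) hold and that $g$ is uniformly continuous on $\mathcal L$, as it is when $\mathcal L$ is bounded. Then the conclusion of Theorem 3.2 holds.*

*Proof.* Neither Lemma 3.1 nor the second inequality in (3.4) uses (2.4). If $\|g_k\|\ge\epsilon>0$ along a subsequence, that inequality gives $\Delta_k\to0$ along it. By (3.2), $\Delta_k/c$ was rejected for all large $k$ in the subsequence, and then (3.3) contradicts uniform continuity. $\square$

## 4. The role of the secant equation

We now show that (H1), (H2), (2.1) and (3.1) alone do not imply $\|g_k\|\to0$, even for smooth $f$. Any proof of Theorem 3.2 must therefore use more about the matrices than boundedness and positive definiteness.

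**Proposition 4.1.** *Run Algorithm 1 with $n=1$, $x_0=0$, $q_k=-g_k$ and exact subproblem solutions, but with $B_k=1$ for all $k$. There is a $C^\infty$ function $f$, bounded below, for which $|g_k|>1$ infinitely often.*

*Proof.* Call $F$ admissible if it is smooth, bounded below, and $F'<0$ everywhere. The iterates for an admissible $F$ increase to $+\infty$. Otherwise they would converge and $|g_k|$ would have a positive limit, which the second paragraph of the proof of Theorem 3.2 excludes without using (2.4).

Start with $F_0(x)=e^{-x}$ and $u_0=0$. Given an admissible $F_{j-1}$, choose an iterate $u_j>u_{j-1}+2$ of its run. Only finitely many points are examined before the run arrives at $u_j$. Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $(u_j-1,u_j+1)$, that equals $1$ at $u_j$ and vanishes near each of those points other than $u_j$. Put

$$F_j(x)=F_{j-1}(x)-\delta\,\chi(x)\arctan\frac{x-u_j}{\delta}.$$

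Since $F_j'\le F_{j-1}'+\frac{\pi\delta}{2}|\chi'|$, we can choose $\delta\in(0,1)$ so small that $F_j$ is admissible. Moreover,

$$F_j(u_j)=F_{j-1}(u_j),\qquad F_j'(u_j)=F_{j-1}'(u_j)-1<-1.$$

No function value or derivative used to reach $u_j$ has changed, so the run for $F_j$ reaches $u_j$ by the same trials.

The perturbations have disjoint, locally finite supports and are bounded by $\pi/2$. Hence $f=\lim F_j$ is smooth and bounded below. By induction, no later perturbation changes the data used to reach $u_j$. The run for $f$ therefore visits every $u_j$, and $f'(u_j)<-1$ for all $j\geq1$. $\square$

## 5. Concluding remarks

Global convergence of the method of [1] follows from two inequalities: (3.3) for rejected steps and (3.4) for accepted ones. Bounded matrices that satisfy the secant equation already control the change of the gradient between consecutive iterates. Beyond a lower bound on $f$, continuity of the gradient is then all that is required of the objective. The local convergence rates stated in [1, Theorem 3.6] rest on separate hypotheses and are not treated here.
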